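# A Short Proof of the Wide Range No-Regret Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sequential decision problem with finitely many actions and states, and a distribution μ over alternative ways of playing it. Lehrer's theorem provides one strategy which, at every sequence of states, has no regret against μ-almost every alternative, regret being averaged over the periods in which that alternative is active. We give an elementary, self-contained proof of about a page. Each alternative bets on itself from a sequence of accounts, and an account that reaches 1 is frozen. The decision maker keeps the bets fair on average, so almost surely only finitely many accounts freeze. This implies the theorem.

Journal of Economic Literature classification: C72, D81, D83

## 1. Introduction

A decision maker who acts repeatedly against an unknown sequence of states can ask, in hindsight, whether some rule for changing his actions would have paid more. Hannan (1957) showed how to avoid such regret, in the long run, with respect to constant actions. Hart and Mas-Colell (2000) treated rules that substitute one action for another, and Fudenberg and Levine (1999) treated comparisons confined to subsets of periods.

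Lehrer (2003) brought these results under one theorem. In his model both the substitution and the choice of periods may depend arbitrarily on the history and on the current action. For every probability measure μ on such alternatives, some strategy has no regret against μ-almost all of them. Lehrer derives this from an approachability theorem for infinite dimensional spaces, which is proved in a separate paper.

The purpose of this paper is to give a direct proof of the full theorem. Every alternative holds accounts numbered $m=1,2,\dots$. Account $m$ starts with $1/m^2$, repeatedly stakes the fraction $2^{-m}$ of its balance on the alternative beating the decision maker, and is frozen if it reaches 1. By playing an invariant distribution of a Markov chain on his actions, the decision maker holds the expected total balance at $\sum_m 1/m^2<2$. The expected number of frozen accounts is therefore below 2. Finally, if account $m$ is never frozen, the long-run average regret is at most $2^{-m}$.

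The proof uses the inequality $\ln(1+x)\ge x-x^2$ for $x\ge -1/2$, compactness of the simplex, monotone convergence and Fubini's theorem. It needs no approachability, calibration or minmax theorem, and no martingale convergence theorem, concentration inequality or law of large numbers. Its individual devices are known and are credited below. The contribution is to combine them so that a single count handles an arbitrary μ, arbitrarily rare activity, and the decision maker's own randomization.

Section 2 sets out the model, and Section 3 gives two examples. Section 4 discusses earlier work, and Section 5 states the theorem. The whole proof is in Sections 6 and 7. Section 8 derives a rate of convergence and two extensions.

## 2. The Model

The model is that of Lehrer (2003). The set of states $\Omega$ and the set of actions $A$ are finite. Action $a$ pays $u(\omega,a)$ in state $\omega$. We assume $0\le u\le 1$. This loses nothing, since a positive affine change of $u$ does not affect condition (1) below.

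Let $\mathcal H$ be the set of finite histories $h_n=(\omega_1,\dots,\omega_n,a_1,\dots,a_n)$, $n\ge0$. A *strategy* is a map $f:\mathcal H\to\Delta(A)$. Given a sequence of states $\boldsymbol\omega=(\omega_1,\omega_2,\dots)$, drawing each $a_n$ from $f(h_{n-1})$ defines a probability $P_{\boldsymbol\omega,f}$ on $A^{\mathbb N}$. A *play* is an infinite sequence of states and actions.

**Definition.** An *alternative* is a pair $(g,I)$ consisting of a *replacing scheme* $g:\mathcal H\times A\to A$ and an *activeness function* $I:\mathcal H\times A\to\{0,1\}$.

The set of alternatives, $\mathcal R=(A\times\{0,1\})^{\mathcal H\times A}$, carries the product σ-algebra. For an alternative and a play, put

$$r_t=I(h_{t-1},a_t)\big[u(\omega_t,g(h_{t-1},a_t))-u(\omega_t,a_t)\big],$$

$$R_n=\sum_{t=1}^n r_t,\qquad N_n=\sum_{t=1}^n I(h_{t-1},a_t).$$

Thus $R_n$ is the accumulated regret and $N_n$ counts the active periods. Note that $|r_t|\le1$ and $\sum_{t\le n}r_t^2\le N_n$.

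**Definition.** The strategy $f$ is *as good as* $(g,I)$ at $\boldsymbol\omega$ if, $P_{\boldsymbol\omega,f}$-almost surely,

$$N_n\to\infty\quad\text{implies}\quad\limsup_n \frac{R_n}{N_n}\le 0. \tag{1}$$

This is Lehrer's condition (1), written for regret rather than for its negative.

## 3. Examples

Neither example is used in the proof.

**Example 1.** With $g\equiv b$ and $I\equiv1$, condition (1) is Hannan's criterion for the action $b$. If $I$ instead indicates the periods in which $a$ is played, (1) says that playing $b$ in place of $a$ would not have helped on average. If $I$ indicates the periods $1!,2!,3!,\dots$, then $R_n/n\to0$ automatically, but (1) is still a real demand.

The next example shows the difficulty that arises when μ has no atoms.

**Example 2.** Let $\Omega=A=\{0,1\}$, with payoff 1 if the action matches the state and 0 otherwise. Suppose that the decision maker always plays 0. The alternatives are $(g,I_x)$, where $g\equiv1$ and $x$ is uniform on $[0,1)$.

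Time runs in phases $k=1,2,\dots$. In phase $k$, cut $[0,1)$ into $3^{2^k}$ equal intervals and give each, in turn, a block of $2^{k+1}$ periods. During a block, $I_x=1$ exactly for the $x$ in its interval. The state is 1 in the first half of the block and 0 in the second.

At any period of phase $k$ we have $R_n\le 2^k$ on one interval and $R_n=0$ elsewhere. Hence $\int e^{R_n}d\mu\le2$ for all $n$. Yet in the middle of its own block in phase $k$, an alternative has $R_n=2^k$ and $N_n<3\cdot2^k$. So (1) fails for every $x$.

A bound on the μ-average of an exponential potential, even at all periods, therefore does not by itself yield the theorem. The alternatives may take turns being ahead. Freezing accounts removes this difficulty, because it keeps a permanent record of having been ahead.

## 4. Existing Related Results

### 4.1 Lehrer's Proof

Lehrer (2003) regards the regret as a function on $\mathcal R$ and verifies, by the minmax theorem, a Blackwell-type condition. Almost sure convergence then comes from the approachability theorem of Lehrer (2002). His Section 8.1 sketches a second proof through the calibration theorem of Sandroni, Smorodinsky and Vohra (2003), which also rests on approachability. The survey of Perchet (2013) states Lehrer's result and observes that its rates of convergence are not explicit.

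### 4.2 Multiplicative Weights and Invariant Distributions

For finitely many alternatives, explicit regret bounds are given by Blum and Mansour (2007), Khot and Ponnuswami (2008), and Chernov and Vovk (2010, Theorem 11). Blum and Mansour combine multiplicative weights with an invariant distribution, as we do. Playing an invariant distribution goes back to Foster and Vohra (1999) and Hart and Mas-Colell (2000), and Lehrer's equation (4) is a balance equation of the same kind.

Weights of the form $\prod_t(1+\eta r_t)$ appear in Cesa-Bianchi, Mansour and Stoltz (2007). The closest relative of our total balance is the iProd potential of Koolen and van Erven (2015). It averages such products over experts and over $\eta$, and the learner keeps it constant. A potential of this kind controls atoms of the prior and, at each period, sets of positive measure. Example 2 shows why a further step is needed for almost every alternative.

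### 4.3 Shafer and Vovk's Betting Argument

Shafer and Vovk (2001, Chapter 3) prove the bounded strong law of large numbers with countably many accounts that stake the fractions $\pm2^{-m}$. The estimate in Proposition 1 below is theirs. Stopping a capital process at a threshold is the classical device behind the inequality of Ville (1939). Vovk and Shafer (2005) showed, by the minmax theorem, that a randomizing forecaster can keep a bettor from becoming rich, and used this to simplify results on calibration. Section 7 follows the same principle.

## 5. The Wide Range No-Regret Theorem

**Theorem** (Lehrer, 2003). *For every probability measure μ on $\mathcal R$ there is a strategy $f$ with the following property. At every sequence of states $\boldsymbol\omega$, $f$ is as good as $(g,I)$ for μ-almost every $(g,I)\in\mathcal R$.*

**Remark 1.** Nothing is assumed about the support of μ or about the speed at which $N_n$ grows. As in the original statement, the exceptional set of alternatives may depend on $\boldsymbol\omega$, while $f$ may not.

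## 6. Betting Accounts

This section involves no probability. Fix an alternative and a play. For $m=1,2,\dots$, define the *balance* $w_n(m)$ and the *stake* $s_n(m)$ of account $m$ by

$$w_0(m)=\frac1{m^2},\qquad w_n(m)=w_{n-1}(m)+s_n(m)\,r_n,$$

$$s_n(m)=\begin{cases}2^{-m}\,w_{n-1}(m)&\text{if } w_{n-1}(m)<1,\\ 0&\text{otherwise.}\end{cases}$$

Balances stay positive, because at most half of a balance is staked and $r_n\ge-1$. Call an account *frozen* when its balance is at least 1. A frozen account stakes nothing, so it remains frozen.

The totals $W_n=\sum_m w_n(m)$ and $S_n=\sum_m s_n(m)$ satisfy

$$W_0<2,\qquad 0\le S_n\le\sum_m 2^{-m}=1,\qquad W_n=W_{n-1}+S_nr_n. \tag{2}$$

The stakes at period $n$ are determined by $h_{n-1}$ and the alternative, so we may write $S_n=S(h_{n-1},g,I)$. For a given finite history, balances and stakes depend on only finitely many values of $g$ and $I$. They are therefore measurable.

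**Proposition 1.** *If account $m$ is never frozen, then for every $n$*

$$R_n\le 2^{-m}N_n+2^{m+1}\ln m. \tag{3}$$

*Consequently, if only finitely many accounts are ever frozen, then (1) holds.*

*Proof.* For $x\ge-\frac12$ we have $\ln(1+x)\ge x-x^2$. Indeed, the difference vanishes at 0, and its derivative $x(1+2x)/(1+x)$ is nonpositive on $[-\frac12,0]$ and nonnegative on $[0,\infty)$. If account $m$ is never frozen, then

$$0>\ln w_n(m)=-2\ln m+\sum_{t=1}^n\ln(1+2^{-m}r_t)\ \ge\ -2\ln m+2^{-m}R_n-4^{-m}N_n,$$

which gives (3). When $N_n\to\infty$, (3) implies $\limsup_n R_n/N_n\le2^{-m}$. If only finitely many accounts are ever frozen, we may let $m\to\infty$. ∎

## 7. The Proof of the Wide Range No-Regret Theorem

**The strategy.** For a history $h$ and actions $a\ne b$, put

$$Q_h(a,b)=\int_{\mathcal R}S(h,g,I)\,I(h,a)\,\mathbb 1\{g(h,a)=b\}\,d\mu .$$

Since $0\le S\le1$, these entries are nonnegative and their sum over $b\ne a$ is at most 1. Choose the diagonal so that $Q_h$ is a stochastic matrix. In words, the chain draws an alternative from μ, moves from $a$ to $g(h,a)$ with probability $S(h,g,I)I(h,a)$, and otherwise stays at $a$.

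Let $f(h)$ be a distribution $p\in\Delta(A)$ with $pQ_h=p$. One exists: for any $q\in\Delta(A)$, the averages $p_L=\frac1L\sum_{k=0}^{L-1}qQ_h^k$ satisfy

$$p_LQ_h-p_L=\tfrac1L\,(qQ_h^L-q), \tag{4}$$

so any limit point of $(p_L)$ will do.

**The bets are fair.** Fix $\boldsymbol\omega$. Let $E$ denote expectation under $\mu\otimes P_{\boldsymbol\omega,f}$, so that the alternative is random and independent of the play. Given $h_{n-1}=h$, the alternative and $a_n$ are independent, with laws μ and $p=f(h)$. Writing $v=u(\omega_n,\cdot)$, we obtain

$$
\begin{aligned}
E[S_nr_n\mid h_{n-1}=h]&=\sum_a p(a)\int_{\mathcal R}S(h,g,I)\,I(h,a)\big[v(g(h,a))-v(a)\big]\,d\mu\\
&=\sum_{a,b}p(a)\,Q_h(a,b)\big[v(b)-v(a)\big]=(pQ_h-p)\cdot v .
\end{aligned}\tag{5}
$$

This is zero by the choice of $p$. By (2), $E\,W_n=W_0<2$ for every $n$.

**Few accounts freeze.** Let $K_n$ be the number of accounts that are frozen after period $n$. Each of them holds at least 1 and no balance is negative, so $K_n\le W_n$. Moreover, $K_n$ increases to the number $K$ of accounts that are ever frozen. By monotone convergence,

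$$E\,K\le 2 .$$

Hence $K$ is finite almost surely, and by Proposition 1, (1) holds $\mu\otimes P_{\boldsymbol\omega,f}$-almost surely. By Fubini's theorem, for μ-almost every $(g,I)$ it holds $P_{\boldsymbol\omega,f}$-almost surely. This is the theorem. ∎

## 8. Final Remarks

### 8.1 The Rate of Convergence

The same strategy gives an explicit rate in terms of the number of active periods.

**Proposition 2.** *Let $0\le u\le1$ and let $f$ be the strategy of Section 7. For every $\boldsymbol\omega$ and μ-almost every $(g,I)$, the following holds $P_{\boldsymbol\omega,f}$-almost surely. If $N_n\to\infty$, then for all sufficiently large $n$*

$$R_n\le4\sqrt{N_n\ln\ln N_n}.$$

*Proof.* Suppose that $K<\infty$ and $N_n\to\infty$. For large $n$, write $N=N_n$ and choose $m$ with $2^m\le\sqrt{N/\ln\ln N}<2^{m+1}$. This $m$ tends to infinity with $n$, so eventually it indexes an account that is never frozen. Also $4^m\le N$, so $\ln m\le\ln\ln N$. Each term on the right of (3) is then at most $2\sqrt{N\ln\ln N}$. Conclude by Fubini's theorem, as before. ∎

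The period from which the bound holds depends on the alternative and on the play.

The order of the bound cannot be improved in general. Take the payoffs of Example 2 and let μ be concentrated on $g(h,a)=1-a$, $I\equiv1$. If the states are independent fair coin tosses, then under any strategy the $r_t$ are independent and uniform on $\{-1,1\}$. By the classical law of the iterated logarithm and Fubini's theorem, at almost every $\boldsymbol\omega$ we have $\limsup_n R_n/\sqrt{n\ln\ln n}=\sqrt2$ almost surely.

### 8.2 A Nature that Reacts

In a repeated game the state consists of the other players' actions, and it depends on the past. Suppose that $\omega_n$ is drawn from a distribution depending on $h_{n-1}$, independently of $a_n$ given $h_{n-1}$. Draw the alternative independently of the whole play, and condition on $(h_{n-1},\omega_n)$ in (5). Nothing else changes. Thus the same $f$ satisfies the theorem and Proposition 2 against each behavioral strategy of nature.

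### 8.3 Infinite Sets of Actions and States

Let $A$ and $\Omega$ be nonempty measurable spaces, and let $u:\Omega\times A\to[0,1]$ be measurable. Let the alternatives $(g_x,I_x)$ be indexed by a probability space $(X,\mu)$, with $g_x(h,a)$ and $I_x(h,a)$ jointly measurable in $(x,h,a)$. Then some strategy satisfies the conclusions of the theorem and of Proposition 2, at every $\boldsymbol\omega$, for μ-almost every $x$.

To see this, note that the verbal description of $Q_h$ in Section 7 defines a Markov kernel on $A$ which is measurable in $(h,a)$. It may have no invariant distribution, but an approximate one suffices. Using averaged iterates in place of a fixed point is an idea taken from Zhang, Anagnostides, Farina and Sandholm (2024).

Fix a distribution $q$ on $A$, and at period $n$ play $p_L$ with $L=n^2$. This strategy is measurable, so the Ionescu-Tulcea theorem defines $P_{\boldsymbol\omega,f}$. Equations (4) and (5), with integrals in place of sums over actions, give $E[S_nr_n]\le1/n^2$. Hence $E\,W_n<4$ for all $n$, so $E\,K\le4$, and the rest of the argument is unchanged.
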